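\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Relaxation Gaps in Flux Switching Control]{Relaxation Gaps in Flux Switching Control of Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mixed-Integer Optimal Control; Systems of Conservation Laws; Operator Splitting; Traffic Flow}

\begin{document}

\begin{abstract}
We examine relaxation and rounding for optimal control problems in which a discrete control switches the flux of a system of conservation laws in one space dimension. Each averaged flux is assumed to have a strictly convex entropy. For smooth solutions, rounding converges with first order if the modes have a common symmetrizer. For irreducible systems, this condition is also necessary for convergence that is uniform in the data. Once shocks form, even a common strictly convex entropy does not suffice. We construct two analytic $2\times2$ modes with such an entropy for which switched solutions stay smooth forever, while a relaxed entropy solution of arbitrarily small variation cannot be approximated by them, not even weakly. As an application we prove a positive relaxation gap for speed limit switching in the multi-class LWR traffic model. It occurs whenever the two vectors of class speeds are not proportional and the fundamental diagram has a unique, interior point of steepest descent.
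\end{abstract}

\maketitle

\section{Introduction}
A variable speed limit sign displays one of a few values, and each value changes the law by which traffic moves \cite{Hegyi}. In a macroscopic model, the operator thus selects the flux function of a conservation law from a finite list. Optimizing this selection over time is a \emph{mixed-integer optimal control problem}. Related problems arise in the operation of gas and water networks \cite{Challenges}.

An attractive way to solve such problems is to admit convex combinations of the modes, to optimize the weights, and to round them to a switching signal. This is justified if the \emph{relaxation gap}, the loss caused by insisting on integer controls, can be made arbitrarily small. The gap is known to vanish for ordinary differential equations \cite{SBD} and for semilinear evolution equations \cite{HanteSager,MannsKirches}. For semilinear hyperbolic systems with a switched source, Hante \cite{Hante} bounded it linearly in the rounding step. He also proposed to treat \emph{flux switching} in this way, by passing to the Jin--Xin approximation \cite{JinXin}, which moves the flux into a stiff source. The results for Burgers' equation were very good, but the constant in the estimate depends on the stiffness. So the estimate does not tell whether the method is valid for the conservation law itself.

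For scalar laws it is valid. This follows from the compactness argument for fractional steps \cite{CrandallMajda}, and also from the theory of rough fluxes \cite{LPS}. Models with several vehicle classes, like those of gas and water flow, are systems, and here much less is known. The closest result we are aware of is due to Canzi and Guerra \cite{CanziGuerra}. They observed that the Lie--Trotter formula fails for two \emph{linear} hyperbolic systems if the sum propagates faster than the two parts together. This cannot happen for linear systems with a common symmetrizer. One might therefore expect that a common convex entropy makes the method work in the nonlinear case.

We show that this expectation is correct for smooth solutions and false in the presence of shocks, and that the method breaks down in a standard traffic model. Our results are the following.
\begin{itemize}
\item For smooth solutions, a common symmetrizer yields first order convergence. If the modes are irreducible and have no common symmetrizer, there are roundings with errors of order one for data tending to a constant in $C^\infty$. For generic pairs of strictly hyperbolic modes with at least three equations, this happens for sum-up rounding itself (Theorem~\ref{thm:smooth}).
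\item There are two modes with a common strictly convex entropy for which shocks create a gap that \emph{no} integer control can close. The gap occurs for a tracking cost as in \cite{Hante} and also for a linear cost. Among solutions of bounded variation with values in a prescribed ball, it survives small perturbations of the fluxes (Theorem~\ref{thm:shock}). The example also shows that the theorem of Crandall and Majda \cite{CrandallMajda} on dimensional splitting does not extend to systems with a convex entropy.
\item In the multi-class LWR model \cite{BGC,WongWong} with two nonproportional speed vectors, rounding converges for smooth solutions in free flow, and periodic switching is unstable at every congested state. If the fundamental diagram has a unique, interior point of steepest descent, the gap is positive, without any restriction on the size of the switched solutions (Theorem~\ref{thm:traffic}).
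\end{itemize}

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:estimates} contains the upper and lower bounds on the gap. Section~\ref{sec:example} treats the traffic model, and Section~\ref{sec:conclusion} names what remains open.

\section{Problem Formulation and Relaxation}\label{sec:problem}
Let $\Omega\subset\RR^n$ be open and convex, let $f_1,\dots,f_M\colon\Omega\to\RR^n$ be smooth, and put $A_j=Df_j$. We consider
\begin{equation}\label{eq:sys}
 y_t+\sum_{j=1}^M\beta_j(t)f_j(y)_x=0\quad\text{on }(0,T)\times X,\qquad y(0,\cdot)=y_0,
\end{equation}
where $X=\RR$ or $X=\TT=\RR/2\pi\mathbb Z$. A \emph{relaxed control} is a measurable map $\beta\colon[0,T]\to[0,1]^M$ with $\sum_j\beta_j=1$. An \emph{integer control} is a relaxed control with values in $\{0,1\}^M$ and finitely many jumps. Integer controls are denoted by $\alpha$, and solutions by $y^\beta$ and $y^\alpha$. We write $f_\beta=\sum_j\beta_jf_j$ and $A_\beta=Df_\beta$.

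Throughout we assume the following, so that no failure below is due to a loss of hyperbolicity.

\begin{hypothesis}\label{hyp}
For each constant relaxed control $\beta$ there are smooth functions $\eta_\beta,q_\beta$ on $\Omega$ with $Dq_\beta=D\eta_\beta A_\beta$ and $D^2\eta_\beta>0$.
\end{hypothesis}

The entropy pair of mode $j$ is denoted by $(\eta_j,q_j)$. Since $D^2\eta_\beta A_\beta$ is symmetric, $A_\beta$ is diagonalizable over $\RR$. A \emph{common symmetrizer} is a smooth field $S(y)$ of symmetric positive definite matrices such that all $SA_j$ are symmetric. The Hessian of a common entropy $\eta_1=\dots=\eta_M$ is an example. The modes are \emph{irreducible} at $y$ if the matrices $A_j(y)$ have no common invariant subspace other than $\{0\}$ and $\CC^n$.

A \emph{classical solution} is Lipschitz continuous, has bounded $x$-derivatives of all orders, and takes values in a compact subset of $\Omega$. A \emph{state set} is a compact convex set $K\subset\overline\Omega$ to which all $f_j,\eta_j,q_j$ extend continuously. An \emph{entropy solution} for an integer control is a weak solution in $C([0,T];L^1_{\rm loc})$, with values in some state set, that satisfies $\eta_j(y)_t+q_j(y)_x\le0$ while mode $j$ is active. For $y^0\in\operatorname{int}K$ the same inequality holds for the relative quantities
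\begin{align*}
 \eta_j(y|y^0)&=\eta_j(y)-\eta_j(y^0)-D\eta_j(y^0)(y-y^0),\\
 q_j(y|y^0)&=q_j(y)-q_j(y^0)-D\eta_j(y^0)(f_j(y)-f_j(y^0)).
\end{align*}
By Taylor expansion, convexity and compactness, there are $C,L>0$ with
\begin{equation}\label{eq:rel}
 C^{-1}|y-y^0|^2\le\eta_j(y|y^0)\le C|y-y^0|^2,\qquad |q_j(y|y^0)|\le L\,\eta_j(y|y^0)\qquad(y\in K).
\end{equation}
In particular, disturbances of a constant state spread with finite speed.

Given a terminal cost $J$, we say that there is a \emph{positive relaxation gap} if some relaxed solution satisfies
\[
 J(y^\beta(T))<\inf J(y^\alpha(T)),
\]
where the infimum runs over all integer controls and their entropy solutions with the same datum. The relaxed solutions used for this purpose will be classical solutions or vanishing viscosity limits.

Rounding is measured by
\[
 d(\alpha,\beta)=\max_j\sup_{t\le T}\Big|\int_0^t(\alpha_j-\beta_j)\,ds\Big|.
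\]
Sum-up rounding with step size $\Delta t$ achieves $d(\alpha,\beta)\le(M-1)\Delta t$ \cite{SBD}. A \emph{pattern} is a $1$-periodic integer control $\alpha$, which uses modes $j_1,\dots,j_l$ for times $s_1,\dots,s_l>0$ in each period. If $\beta$ is its mean, then $d(\alpha(\cdot/h),\beta)\le h$. For $M=2$ and $\beta=(\frac12,\frac12)$, sum-up rounding on a uniform grid produces a rescaling of the \emph{alternating pattern} $(j_1,j_2)=(1,2)$, $s_1=s_2=\frac12$. We call a pattern \emph{unstable at} $\bar y\in\Omega$ if
\[
 \Pi(\xi)=e^{-i\xi s_lA_{j_l}(\bar y)}\cdots e^{-i\xi s_1A_{j_1}(\bar y)}
\]
has spectral radius greater than one for some $\xi\in\RR$.

\section{Estimates on the Relaxation Gap}\label{sec:estimates}
We first treat smooth solutions, then solutions with shocks, and finally derive a criterion for the application in Section~\ref{sec:example}. We begin with conditions for a pattern to be unstable. The trace argument in part (i) is classical in the theory of matrix semigroups, see \cite{RR}.

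\begin{lemma}\label{lem:alg}
Fix $\bar y\in\Omega$ and write $A_j=A_j(\bar y)$.
\begin{itemize}
\item[(i)] If the modes are irreducible at $\bar y$ and no pattern is unstable, then the real solutions $S$ of $SA_j=A_j^\top S$, $j=1,\dots,M$, are the multiples of one symmetric positive definite matrix.
\item[(ii)] If $\lambda_{\min}(A_\beta)<\sum_j\beta_j\lambda_{\min}(A_j)$, then every pattern with mean $\beta$ is unstable.
\item[(iii)] Let $M=2$ and $n\ge3$. Among pairs of real matrices with real simple spectra, those for which the alternating pattern is unstable form an open dense set.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $G$ be the group generated by all $e^{-itA_j}$, $t\in\RR$. By almost periodicity, each generator is a limit of generators with $t>0$. Every product of the latter is a matrix $\Pi(\xi)$ of some pattern. Hence all $g\in G$ have spectral radius at most one, and $|\tr g|\le n$.

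The linear span of $G$ is an algebra containing the $A_j$. By Burnside's theorem it is $\CC^{n\times n}$, so it has a basis $g_1,\dots,g_{n^2}\in G$. The injective linear map $g\mapsto(\tr gg_k)_k$ is bounded on $G$. Thus $G$ is bounded, and averaging over its compact closure gives a Hermitian $H>0$ with $g^*Hg=H$ on $G$. Differentiation yields $HA_j=A_j^\top H$, and we take $S=\operatorname{Re}H$. If $S'$ is another solution, then $S^{-1}S'$ commutes with all $A_j$ and is therefore scalar.

(ii) Put $a=\sum_j\beta_j\lambda_{\min}(A_j)$. The function $F_k(\xi)=e^{i\xi a}\tr\big(\Pi(\xi/k)^k\big)$ is a finite linear combination of exponentials $e^{-i\xi\nu}$ with $\nu\ge0$, so it is bounded in the lower half plane. If the pattern is not unstable, then $|F_k|\le n$ on $\RR$. By the Phragm\'en--Lindel\"of principle this bound extends to the lower half plane. Taking $\xi=-is$ and $k\to\infty$, the Lie product formula gives $\tr e^{-s(A_\beta-a)}\le n$ for all $s>0$. Since $A_\beta$ has real spectrum, this forces $\lambda_{\min}(A_\beta)\ge a$.

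(iii) Openness follows from the continuity of the spectral radius. For density, suppose that the $2n$ eigenvalues are rationally independent and that the pattern is not unstable. Use a basis in which $A_1$ is diagonal. Let $D$ be any real diagonal matrix, and let $B=aA_2+bA_2^2$ with $a,b\in\RR$. By Kronecker's theorem, $e^{-iB}e^{-iD}$ is a limit of matrices $\Pi(\xi)$, so its spectral radius is at most one. Applying this to $B/k$ and $D/k$, we get the same for $e^{-i(B+D)}$. Hence the real matrix $B+D$ has real spectrum.

Choose $D_{11}=-B_{11}$ and $D_{22}=-B_{22}$, and let the other diagonal entries tend to infinity. Two eigenvalues then tend to $\pm(B_{12}B_{21})^{1/2}$, so $B_{12}B_{21}\ge0$ for all $a,b$. The linear forms $B_{12}$ and $B_{21}$ in $(a,b)$ must therefore be dependent:
\[
 (A_2)_{12}(A_2^2)_{21}=(A_2)_{21}(A_2^2)_{12}.
\]
For $n\ge3$ this is a nontrivial polynomial equation for $A_2$. So almost every pair is unstable.
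\end{proof}

Next we record the usual energy estimate, keeping track of the switches.

\begin{lemma}\label{lem:energy}
Consider \eqref{eq:sys} on a circle of fixed length. For every compact $K_0\subset\Omega$ and $B>0$ there are $r>0$ and $C_0,\Lambda\ge1$ with the following property. Let $\alpha$ be an integer control. Let $z$ be Lipschitz in $t$ and smooth in $x$, with values in $K_0$ and $\|z(t)\|_{H^3}\le B$, and put $R=z_t+f_\alpha(z)_x$. Then the classical solution $y^\alpha$ with datum $z(0)$ exists as long as $\|y^\alpha-z\|_{H^2}\le r$, and during this time
\begin{equation}\label{eq:energy}
 \|(y^\alpha-z)(t)\|_{H^2}\le\int_0^tC_0^{1+N(s,t)}e^{\Lambda(t-s)}\|R(s)\|_{H^2}\,ds.
\end{equation}
Here $N(s,t)$ counts the switches in $(s,t)$. If there is a common symmetrizer, $N(s,t)$ can be replaced by $0$.
\end{lemma}

\begin{proof}
Choose $r$ so small that $y=y^\alpha$ stays in a compact neighborhood of $K_0$ in $\Omega$. Since $H^2\subset C^1$, local existence and continuation on each switching interval follow from \cite[Chapter~2]{Majda}. In mode $j$, the difference $e=y-z$ solves
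\[
 e_t+A_j(y)e_x=-(A_j(y)-A_j(z))z_x-R.
\]
The first term on the right is bounded in $H^2$ by $C\|e\|_{H^2}$. The commutators $[\partial_x^k,A_j(y)]e_x$, $k\le2$, obey the same bound in $L^2$, and $y_t,y_x$ are bounded. With $S_j=D^2\eta_j$ and
\[
 E_j^2=\sum_{k\le2}\int\partial_x^ke^\top S_j(y)\,\partial_x^ke\,dx,
\]
integration by parts thus gives $E_j'\le\Lambda E_j+C\|R\|_{H^2}$. All $E_j$ are equivalent to $\|e\|_{H^2}$, so each switch costs at most a fixed factor. If a common symmetrizer is used in place of the $S_j$, the energy does not jump.
\end{proof}

We can now decide when the estimate of \cite{Hante} carries over to smooth solutions. Part (ii) is a parametric resonance, as known for linear wave equations from \cite{CDS}. Its nonlinear form is obtained with the method of Grenier \cite{Grenier}.

\begin{theorem}\label{thm:smooth}
Assume Hypothesis~\ref{hyp} and let $X=\TT$, $T>0$.
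\begin{itemize}
\item[(i)] Suppose that there is a common symmetrizer. For every compact $K_0\subset\Omega$ and $B>0$ there are $C,d_0>0$ such that the following holds. If $y^\beta$ is a classical solution on $[0,T]$ with values in $K_0$ and $\|y^\beta(t)\|_{H^4}\le B$, and if $d(\alpha,\beta)\le d_0$, then the solution $y^\alpha$ with the same datum is classical on $[0,T]$ and
\[
 \sup_{t\le T}\|y^\alpha(t)-y^\beta(t)\|_{H^2}\le C\,d(\alpha,\beta).
\]
\item[(ii)] Suppose that a pattern $\alpha$ with mean $\beta$ is unstable at $\bar y$. Then there are $c>0$, numbers $h_k\to0$, $t_k\to0$ and data $y_0^k\to\bar y$ in $C^\infty$ with the following properties. The relaxed solutions $y_k^\beta$ are classical and tend to $\bar y$ in $C([0,T];H^4)$. The solutions $y_k$ for the controls $\alpha(\cdot/h_k)$ are classical on $[0,t_k]$, and
\[
 \|y_k(t_k)-y_k^\beta(t_k)\|_{L^1}\ge c.
\]
\item[(iii)] If the modes are irreducible at every point of $\Omega$, then exactly one of the assumptions in \textup{(i)} and \textup{(ii)} holds. In particular, the conclusion of \textup{(i)} then holds if and only if there is a common symmetrizer.
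\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $W_j(t)=\int_0^t(\alpha_j-\beta_j)\,ds$ and $z=y^\beta-\sum_jW_jf_j(y^\beta)_x$. Then $z(0)=y_0$, $\|z-y^\beta\|_{H^3}\le Cd(\alpha,\beta)$, and
\[
 z_t+f_\alpha(z)_x=\big(f_\alpha(z)-f_\alpha(y^\beta)\big)_x-\sum_jW_jf_j(y^\beta)_{xt}.
\]
The right-hand side is bounded in $H^2$ by $Cd(\alpha,\beta)$. For small $d_0$, the claim follows from Lemma~\ref{lem:energy}, applied with slightly larger $K_0$ and $B$, and a continuity argument.

(ii) The spectral radius of $\Pi(\xi)$ is bounded on $\RR$. Denote its supremum by $e^{\omega^*}>1$. Choose $\xi_0$ at which it equals $e^\omega$ with $2\omega>\omega^*$. By complex conjugation we may take $\xi_0>0$. Fix $\omega'\in(\omega^*,2\omega)$ and put $A(t)=A_{\alpha(t)}(\bar y)$. For $k\in\mathbb Z$, the propagator $\Phi_k$ of the periodic equation $\dot w=-ik\xi_0A(t)w$ satisfies
\begin{equation}\label{eq:floquet}
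 |\Phi_k(t,s)|\le C_ke^{\omega'(t-s)},\qquad t\ge s\ge0.
\end{equation}

We work with the unscaled pattern on the circle of length $2\pi/\xi_0$. Let $v$ be an eigenvector of $\Pi(\xi_0)$ for an eigenvalue of modulus $e^\omega$, and put $U_1=\operatorname{Re}(e^{i\xi_0x}\Phi_1(t,0)v)$. The $L^1$ and $H^3$ norms of $U_1(t)$ are comparable to $e^{\omega t}$. For $p\ge2$ define $U_p$ by $U_p(0)=0$ and
\[
 \partial_tU_p+A(t)\partial_xU_p=-\partial_x\sum_{l=2}^p\frac1{l!}\sum_{p_1+\dots+p_l=p}D^lf_{\alpha(t)}(\bar y)[U_{p_1},\dots,U_{p_l}].
\]
Each $U_p$ is a trigonometric polynomial of degree at most $p$. Since $p\omega>\omega'$, Duhamel's formula and \eqref{eq:floquet} give $\|U_p(t)\|_{H^3}\le C_pe^{p\omega t}$ by induction.

Take for $K_0$ a closed ball in $\Omega$ around $\bar y$, and let $B=\|\bar y\|_{H^3}+1$. The number of switches per period is fixed, so the kernel in \eqref{eq:energy} is at most $Ce^{\Lambda'(t-s)}$ for some $\Lambda'$. Choose $P\ge1$ with $(P+1)\omega>\Lambda'$, and put
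\[
 z=\bar y+\sum_{p=1}^P\eps^pU_p,\qquad a(t)=\eps e^{\omega t}.
\]
As long as $a(t)\le\delta$, with $\delta$ small and independent of $\eps$, the function $z$ meets the assumptions of Lemma~\ref{lem:energy}. By Taylor's formula its residual satisfies $\|R\|_{H^2}\le Ca^{P+1}$. So \eqref{eq:energy} yields $\|y-z\|_{H^2}\le Ca^{P+1}$ for the solution $y$ with datum $z(0)$. After decreasing $\delta$, this solution exists up to $\tau_\eps=\omega^{-1}\log(\delta/\eps)$, and
\[
 \|y(\tau_\eps)-\bar y\|_{L^1}\ge c_1\delta-C\delta^2\ge c_1\delta/2.
\]

Now take $\eps=e^{-\sqrt k}$, $h_k=\xi_0/k$ and $y_k(t,x)=y(t/h_k,x/h_k)$ for large integers $k$. This solution is $2\pi$-periodic, its datum $\bar y+e^{-\sqrt k}\operatorname{Re}(e^{ikx}v)$ tends to $\bar y$ in $C^\infty$, and $t_k=h_k\tau_\eps=O(k^{-1/2})$. The spatial mean of $|y-\bar y|$ is unchanged by the scaling. Finally, $f_\beta$ is symmetrizable, so $y_k^\beta\to\bar y$ by the standard energy estimates \cite[Chapter~2]{Majda}.

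(iii) The conclusions of (i) and (ii) exclude each other. If no pattern is unstable at any state, Lemma~\ref{lem:alg}(i) gives a unique symmetrizer $S(y)$ of trace one at each $y$. It spans the kernel of a smooth family of linear maps of constant rank, and so it is smooth.
\end{proof}

By Lemma~\ref{lem:alg}(iii), case (ii) applies to sum-up rounding for generic pairs with $n\ge3$. We turn to the favorable case (i) and ask what happens after the relaxed solution has formed shocks. One part of the answer uses the following bound on the speed of a front. The curve in its proof is a shift in the sense of Leger and Vasseur \cite{LegerVasseur}.

\begin{lemma}\label{lem:front}
Let $K$ be a state set, $y^0\in\operatorname{int}K$, and fix a mode $j$. Let $\sigma$ exceed the eigenvalues of $A_j(y^0)$ and all $s$ for which
\begin{equation}\label{eq:RH}
 f_j(y)-f_j(y^0)=s(y-y^0)
\end{equation}
has a solution $y\in K\setminus\{y^0\}$. Let $y$ be an entropy solution of mode $j$ on $\RR$ with values in $K$ and with total variation in $x$ bounded on $[0,T]$. If $y(0,x)=y^0$ for $x>0$, then $y(t,x)=y^0$ for $x>\sigma t$.
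\end{lemma}

\begin{proof}
Write $\eta,q$ for the relative quantities. Put $V=\max\{\sigma,q/\eta\}$ on $K\setminus\{y^0\}$ and $V(y^0)=\sigma$. Near $y^0$ we have $q/\eta\le\lambda_{\max}(A_j(y^0))+o(1)$, so $V$ is continuous. Let $\gamma$ be a Filippov solution of $\dot\gamma=V(y(t,\gamma))$, $\gamma(0)=0$, and let $y_\pm=y(t,\gamma(t)\pm)$. For almost every $t$, the speed $\dot\gamma$ lies between $V(y_-)$ and $V(y_+)$. Moreover, as along every Lipschitz curve \cite{LegerVasseur},
\[
 f_j(y_+)-f_j(y_-)=\dot\gamma(y_+-y_-),\qquad q(y_+)-\dot\gamma\eta(y_+)\le q(y_-)-\dot\gamma\eta(y_-).
\]
Since $\dot\gamma\ge V(y_+)$ or $\dot\gamma\ge V(y_-)$, at least one side of this inequality is nonpositive. Hence the left side is nonpositive, and
\[
 \int_{\gamma(t)}^\infty\eta(y(t,x))\,dx\le\int_0^t\big(q(y_+)-\dot\gamma\eta(y_+)\big)\,ds\le0.
\]
So $y=y^0$ to the right of $\gamma$, and $y_+=y^0$. If $y_-=y^0$, then $\dot\gamma=\sigma$. Otherwise \eqref{eq:RH} holds with $s=\dot\gamma$, and $\dot\gamma<\sigma$.
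\end{proof}

Our example has $M=n=2$ and $\Omega=\RR^2$. For $y=(m,p)$ we set
\begin{equation}\label{eq:example}
 \eta=\sqrt{1+m^2+p^2},\quad \zeta_\pm=\frac m{\eta\pm p},\quad
 f_1=\begin{pmatrix}\zeta_+\\-\frac12\zeta_+^2\end{pmatrix},\quad
 f_2=\begin{pmatrix}\zeta_-\\ \frac12\zeta_-^2\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:example}
The fluxes \eqref{eq:example} are real analytic and strictly hyperbolic on $\RR^2$, and $\eta$ is a common entropy with $0<D^2\eta\le I$. Let $y_0$ be smooth and either periodic or constant near $\pm\infty$. Then every integer control has exactly one entropy solution, and this solution is classical for all times. If $y_0=(b,0)$ on $[0,\infty)$, then
\begin{equation}\label{eq:cone}
 y^\alpha(t,x)=(b,0)\quad\text{for }x\ge t/\sqrt{1+b^2}.
\end{equation}
\end{lemma}

\begin{proof}
The reflection $p\mapsto-p$ exchanges the modes, so it suffices to study mode 1. The map $y\mapsto(w,\zeta)=(\eta+p,\zeta_+)$ is a diffeomorphism onto $(0,\infty)\times\RR$, with
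\begin{equation}\label{eq:coords}
 m=w\zeta,\qquad 2p=w-w^{-1}-w\zeta^2,\qquad 2\eta=w+w^{-1}+w\zeta^2.
\end{equation}
By \eqref{eq:coords}, the equations
\begin{equation}\label{eq:diag}
 w_t=0,\qquad w\zeta_t+\zeta_x=0
\end{equation}
give $m_t=-\zeta_x$, $p_t=\zeta\zeta_x$ and $\eta_t=-\zeta\zeta_x$. Thus \eqref{eq:diag} is mode 1 in the new variables. Its speeds are $0$ and $1/w$, and $\frac12\zeta^2$ is an entropy flux for $\eta$. The eigenvalues of $D^2\eta$ are $\eta^{-1}$ and $\eta^{-3}$.

In \eqref{eq:diag}, $w$ is frozen and $\zeta$ solves a linear transport equation. So the solution stays classical on each switching interval. It is the only entropy solution by weak--strong uniqueness \cite[Chapter~V]{Dafermos}. At $(b,0)$ both modes have the speeds $0$ and $(1+b^2)^{-1/2}$. Following the characteristics of \eqref{eq:diag} on each interval gives \eqref{eq:cone}.
\end{proof}

For $\beta=(\frac12,\frac12)$ we have $f_\beta(m,0)=(F(m),0)$ with $F(m)=m/\sqrt{1+m^2}$. For a datum $(m_0,0)$, the solution of $y_t+f_\beta(y)_x=\kappa y_{xx}$ therefore has $p\equiv0$. As $\kappa\to0$, it converges to
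\begin{equation}\label{eq:scalar}
 y^\beta=(m,0),\qquad m_t+F(m)_x=0,\quad m(0,\cdot)=m_0,
\end{equation}
where $m$ is the Kru\v zkov solution \cite[Chapter~VI]{Dafermos}. All $f_\beta$ are strictly hyperbolic near the origin, where their speeds are $0$ and $1$. So for small data of small variation on $\RR$, \eqref{eq:scalar} is the solution of Bianchini and Bressan \cite{BB}.

\begin{theorem}\label{thm:shock}
Consider the modes \eqref{eq:example}, the control $\beta=(\frac12,\frac12)$ and the relaxed solution \eqref{eq:scalar}.
\begin{itemize}
\item[(i)] Let $X=\TT$ and let $m_0$ be smooth, positive and nonconstant. For every integer control $\alpha$ and every $T$, the error is at least the entropy dissipated by the shocks of $y^\beta$:
\begin{equation}\label{eq:dissip}
 \|y^\alpha(T)-y^\beta(T)\|_{L^1}\ge\int_\TT\eta(y_0)-\eta(y^\beta(T))\,dx.
\end{equation}
If $\bar y$ is the mean of $y_0$ and $J(y)=\frac12\|y-\bar y\|_{L^2}^2$, there are $c,C>0$, independent of $T$ and $\alpha$, with
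\[
 J(y^\beta(T))\le CT^{-2},\qquad J(y^\alpha(T))\ge c.
\]
\item[(ii)] Let $X=\RR$ and $T>0$. There are smooth data $m_0$ of arbitrarily small supremum norm and total variation, numbers $a<b$ and a nonempty bounded open interval $I$ such that
\[
 y^\beta(T)=(a,0)\ \text{on }I,\qquad y^\alpha(T)=(b,0)\ \text{on }I\ \text{for every integer control }\alpha.
\]
Thus $y^\beta(T)$ is not a limit of integer final states even in the sense of distributions, and the linear cost $\int_Im\,dx$ has a positive relaxation gap.
\item[(iii)] Let $X=\RR$, $T>0$, and let $K$ be any closed ball centered at the origin. Every pair of fluxes that satisfies Hypothesis~\ref{hyp} and is sufficiently close to \eqref{eq:example} in $C^1(K)$ has a positive relaxation gap for a Riemann datum and a linear cost, if the switched solutions are required to have values in $K$ and bounded total variation. The bound on the variation may depend on the solution.
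\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:example}, $y^\alpha$ conserves both $\int y\,dx$ and $\int\eta(y)\,dx$. Since $\eta$ has Lipschitz constant one, \eqref{eq:dissip} follows. Since $D^2\eta\le I$,
\[
 J(y^\alpha(T))\ge\int_\TT\eta(y^\alpha(T)|\bar y)\,dx=\int_\TT\eta(y_0|\bar y)\,dx>0.
\]
On the range of $m_0$ we have $F''(m)=-3m(1+m^2)^{-5/2}\le-c_1<0$. Oleinik's estimate $m_x\ge-1/(c_1t)$ and periodicity show that the oscillation of $m(T)$ is at most $2\pi/(c_1T)$. This bounds $J(y^\beta(T))$.

(ii) Take $b>0$ small and put
\[
 a=-\frac b4,\qquad s=\frac{F(b)-F(a)}{b-a},\qquad\sigma=\frac1{\sqrt{1+b^2}}.
\]
Since $F(m)=m-\frac12m^3+O(m^5)$, we have, up to errors $O(b^4)$,
\[
 F'(b)=1-\tfrac{48}{32}b^2,\quad\sigma=1-\tfrac{16}{32}b^2,\quad s=1-\tfrac{13}{32}b^2,\quad F'(a)=1-\tfrac3{32}b^2.
\]
Hence
\begin{equation}\label{eq:order}
 F'(b)<\sigma<s<F'(a).
\end{equation}
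The function $G(m)=F(m)-F(b)-s(m-b)$ vanishes at $a$ and $b$, with $G'(a)>0>G'(b)$. It has at most three zeros, counted with multiplicity, because $F''$ has a single, simple zero. So $G>0$ on $(a,b)$. The jump from $a$ on the left to $b$ on the right is therefore an entropy shock with speed $s$.

Put $\ell=\frac12(s-\sigma)T$. Let $m_0$ be smooth and nondecreasing, equal to $a$ for $x\le-\ell$ and to $b$ for $x\ge0$. Comparison with the constant $a$ and with the shock issuing from $-\ell$ gives $m(T,x)=a$ for $x<sT-\ell$. In view of \eqref{eq:cone}, the claim holds with $I=(\sigma T,sT-\ell)$.

(iii) Keep this notation and put $y^0=(b,0)$. We first determine the speeds in \eqref{eq:RH} for the unperturbed mode 1. Let $(w_0,\zeta_0)$ be the coordinates of $y^0$. If $s'\ne0$ is such a speed, then $2p=-(\zeta+\zeta_0)(m-b)$. By \eqref{eq:coords} this reads
\[
 (w-w_0)\Big(1+\frac1{ww_0}+\zeta\zeta_0\Big)=0.
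\]
We have $0<\zeta_0<b$, and $\zeta$ is bounded on $K$. So we can fix $b$ so small that the second factor is positive on $K$ and $[a,b]\times\{0\}\subset\operatorname{int}K$. Then $w=w_0$ and $s'=1/w_0=\sigma$. By reflection the same holds for mode 2.

It follows that $\sigma'=\frac12(\sigma+s)$ meets the assumption of Lemma~\ref{lem:front} for all fluxes $\tilde f_j$ close enough to $f_j$ in $C^1(K)$. For the eigenvalues this is clear. Suppose that a sequence of perturbations tending to zero had solutions $y_k$ of \eqref{eq:RH} with speeds at least $\sigma'$. The speeds are bounded. Along a subsequence we would obtain either a solution of \eqref{eq:RH} for $f_j$ or, if $y_k\to y^0$, an eigenvalue of $A_j(y^0)$, with speed at least $\sigma'$. Both are impossible. Applying Lemma~\ref{lem:front} on each switching interval, we see that the switched solutions in question equal $y^0$ for $x>\sigma't$ whenever $y_0=y^0$ for $x>0$.

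Now consider the equation for viscous profiles,
\[
 y'=f_\beta(y)-f_\beta(y^0)-s(y-y^0).
\]
The eigenvalues of $A_\beta(m,0)$ are $F'(m)$ and $(1+m^2)^{-1/2}-F'(m)=O(m^2)$. By \eqref{eq:order}, $(a,0)$ is a hyperbolic saddle and $y^0$ is a hyperbolic sink. They are connected along $p=0$ because $G>0$. Such a connection persists under $C^1$-small perturbations. Thus $\tilde f_\beta$ has a shock of speed $s$, with a viscous profile, from a state $\tilde y$ near $(a,0)$ to $y^0$. Take this shock as the relaxed solution. On $I=(\sigma'T,sT)$ it equals $\tilde y$ at time $T$, whereas the switched solutions equal $y^0$. So $\int_Im\,dx$ has a positive gap.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:shock}(i), rounding converges with first order up to any time before the breakdown of the smooth relaxed solution, by Theorem~\ref{thm:smooth}(i). As soon as a shock has dissipated entropy, no rounding converges in $L^1$. An obstruction of this kind is familiar from nondissipative difference schemes \cite{GoodmanLax}. Here it arises from exact entropy solutions. Part (iii) shows that the gap does not hinge on the linear degeneracy of \eqref{eq:diag}. It covers all fluxes $f_j+(\nabla\chi_j)\circ\nabla\eta$ with smooth and $C^2$-small $\chi_j$, and these still share the entropy $\eta$.
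\end{remark}

\begin{remark}
Suppose that \eqref{eq:sys}, \eqref{eq:example} is replaced by a family of approximate models, such as the Jin--Xin systems used in \cite{Hante}. If the family converges for $\beta$ and for each fixed integer control, then by Theorem~\ref{thm:shock} it cannot obey a rounding estimate that is uniform in the approximation parameter.
\end{remark}

\begin{remark}
The system $y_t+f_1(y)_{x_1}+f_2(y)_{x_2}=0$ in two space dimensions has the strictly convex entropy $\eta$. For the smooth datum $y_0(x_1+x_2)$, with $y_0$ from Theorem~\ref{thm:shock}(ii), its vanishing viscosity solution is $y^\beta(2t,x_1+x_2)$. Dimensional splitting with exact one-dimensional solvers, in Lie's or in Strang's form, produces states $y^\alpha(2t,x_1+x_2)$. It therefore fails to converge to this solution, even weakly.
\end{remark}

Without a common symmetrizer, a gap can occur already for smooth relaxed solutions. The next criterion is a nonlinear version of the speed comparison in \cite{CanziGuerra}. Entropy solutions for large data are not known to exist in general, so we also admit viscous limits. For a datum $y_0$ and a state set $K$, let $\Rcal_K$ consist of the following states, for all integer controls $\alpha$:
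\begin{itemize}
\item the final states of entropy solutions with values in $K$;
\item the weak-$*$ limit points, as $\kappa\to0$, of the final states of classical solutions of $y_t+f_\alpha(y)_x=\kappa y_{xx}$ with values in $K$.
\end{itemize}

\begin{proposition}\label{prop:gap}
Assume Hypothesis~\ref{hyp} and let $M=2$, $X=\RR$, $T>0$ and $y^0\in\operatorname{int}K$. Suppose that
\begin{equation}\label{eq:bound}
 q_j(y|y^0)+\sigma_j\eta_j(y|y^0)\ge0\qquad(y\in K,\ j=1,2),
\end{equation}
and that for some constant $\beta$ the matrix $A_\beta(y^0)$ has a simple eigenvalue
\begin{equation}\label{eq:faster}
 \lambda<-\beta_1\sigma_1-\beta_2\sigma_2.
\end{equation}
Then there are smooth data, arbitrarily close to $y^0$ in every $C^k$, and a bounded interval $I$ such that $y^\beta$ is classical on $[0,T]$ and $y^\beta(T)$ lies outside the weak closure of $\Rcal_K$ in $L^2(I)$. In particular, the cost $J(y)=\frac12\|y-y^\beta(T)\|_{L^2(I)}^2$ has a positive relaxation gap.
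\end{proposition}

\begin{proof}
Extend $\lambda$ and its eigenvector $r$ smoothly to a neighborhood of $y^0$. Let $\Gamma$ be the integral curve of $r$ with $\Gamma(0)=y^0$. Let $\phi$ be smooth, with $\phi=0$ for $x\le0$, $\phi>0$ for $x>0$ and $\phi=1$ for $x\ge1$. For small $\delta>0$, the problem
\[
 w_t+\lambda(\Gamma(w))w_x=0,\qquad w(0,\cdot)=\delta\phi,
\]
has a smooth solution on $[0,T]$. The simple wave $y^\beta=\Gamma(w)$ solves \eqref{eq:sys}, and
\begin{equation}\label{eq:support}
 y^\beta(T,x)\ne y^0\quad\text{for all }x>\lambda(y^0)T.
\end{equation}

Put $y^1=\Gamma(\delta)$ and $g=f_1-f_2$. Expanding \eqref{eq:bound} at $y^0$ shows that all eigenvalues of $A_j(y^0)$ are at least $-\sigma_j$. If $Dg(y^0)r=0$, then $\lambda(y^0)$ would be an eigenvalue of both modes, contrary to \eqref{eq:faster}. So $g(y^1)\ne g(y^0)$ for small $\delta$.

Fix an integer control and put $\Sigma(t)=\int_0^t\sum_j\alpha_j\sigma_j\,ds$. Let $y$ be an entropy solution ($\kappa=0$) or a viscous solution. In mode $j$, the quantities $\eta_j,q_j$ relative to $y^0$ satisfy $\partial_t\eta_j+\partial_xq_j\le\kappa\partial_x^2\eta_j$. We test this with
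\[
 \varphi(t,x)=\chi_1(x+\Sigma(t))\,\chi_2(x-Lt).
\]
Here $\chi_1,\chi_2\ge0$ are smooth, $\chi_1$ is nonincreasing and vanishes exactly on $[0,\infty)$, and $\chi_2$ is nondecreasing and vanishes near $-\infty$. By \eqref{eq:bound} and \eqref{eq:rel}, $\eta_j\varphi_t+q_j\varphi_x\le0$. So $\int\eta_j\varphi\,dx$ grows at a rate of at most $C\kappa$. It vanishes initially, and by \eqref{eq:rel} it changes by a bounded factor at each of the finitely many switches. Hence
\[
 \sup_{t\le T}\int|y-y^0|^2\varphi\,dx\le C(\alpha,\varphi)\,\kappa.
\]
Let $T_j=\int_0^T\alpha_j\,dt$. It follows that every state $Y\in\Rcal_K$ belonging to $\alpha$ satisfies
\begin{equation}\label{eq:quiet}
 Y(x)=y^0\quad\text{for }x<-T_1\sigma_1-T_2\sigma_2.
\end{equation}

The mirrored argument, with \eqref{eq:rel} at $y^1$, gives the corresponding estimate for $y-y^1$ to the right of a line $x=1+L't$. Choose a bounded interval $I$, independent of $\alpha$, outside of which these estimates apply for all $t\le T$ and $y^\beta$ is locally constant. Testing the equation with a cutoff function equal to one on $I$ gives
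\[
 \int_I(Y-y_0)\,dx=\sum_jT_j\big(f_j(y^0)-f_j(y^1)\big).
\]
The same identity holds for $y^\beta(T)$ with $T_j=\beta_jT$. Subtracting, we obtain
\[
 \int_I(Y-y^\beta(T))\,dx=(T_1-\beta_1T)\big(g(y^0)-g(y^1)\big).
\]
If a sequence in the bounded set $\Rcal_K$ converged weakly to $y^\beta(T)$, its occupation times $T_j$ would thus tend to $\beta_jT$. By \eqref{eq:quiet}, $y^\beta(T,x)=y^0$ for $x<-(\beta_1\sigma_1+\beta_2\sigma_2)T$. This contradicts \eqref{eq:faster} and \eqref{eq:support}.
\end{proof}

\begin{remark}\label{rem:local}
If $K$ is a small ball around $y^0$, then \eqref{eq:bound} holds with $\sigma_j$ arbitrarily close to $-\lambda_{\min}(A_j(y^0))$. So the inequality in Lemma~\ref{lem:alg}(ii), with a simple smallest eigenvalue, implies a gap under the state constraint $y\in K$. An example is isothermal gas flow with two sound speeds $a_1\ne a_2$. Its relaxed sound speed is $(\beta_1a_1^2+\beta_2a_2^2)^{1/2}$, which exceeds $\beta_1a_1+\beta_2a_2$ for $0<\beta_1<1$. Without a state constraint, one must also exclude that large waves make up for the missing speed.
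\end{remark}

\section{Application to speed limit control of multi-class traffic}\label{sec:example}
The multi-class LWR model \cite{BGC,WongWong} describes $n\ge2$ vehicle classes with densities $y=(\rho_1,\dots,\rho_n)$ by
\begin{equation}\label{eq:lwr}
 \partial_t\rho_i+\partial_x\big(V_i\rho_i\psi(\rho)\big)=0,\qquad\rho=\rho_1+\dots+\rho_n.
\end{equation}
Here $V_i>0$ is the free speed of class $i$. We assume $\psi\in C^\infty([0,1])$, $\psi'<0$ on $(0,1)$ and $\psi(1)=0$. The fundamental diagram is $Q(\rho)=\rho\psi(\rho)$. A state in $\Omega=\{\rho_i>0,\ \rho<1\}$ is \emph{free} if $Q'(\rho)>0$ and \emph{congested} if $Q'(\rho)<0$.

The control selects one of two speed vectors $V^1,V^2$ for the whole road. A speed limit $v$ corresponds to $V_i^2=\min\{V_i^1,v\}$. If it slows down cars but not trucks, the two vectors are not proportional. The relaxed system is \eqref{eq:lwr} with $V^\beta=\beta_1V^1+\beta_2V^2$.

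Hypothesis~\ref{hyp} holds with the entropy pair \cite{BGC}
\[
 \eta=\sum_i\frac{\rho_i(\log\rho_i-1)}{V_i},\qquad q=\psi(\rho)\sum_i\rho_i\log\rho_i-\int_0^\rho\psi(s)\,ds.
\]
The set $K=\overline\Omega$ of all physical states is a state set. In the viscous system, each of the functions $\rho_i$ and $1-\rho$ solves an equation $w_t+(aw)_x=\kappa w_{xx}$, where $a$ is a smooth function of $y\in K$. So for our data the viscous solutions are global and stay in $\Omega$, and every integer control contributes at least one state to $\Rcal_K$.

\begin{theorem}\label{thm:traffic}
Let $V^1,V^2\in(0,\infty)^n$ be not proportional.
\begin{itemize}
\item[(i)] On the set of free states there is a common symmetrizer. Hence Theorem~\ref{thm:smooth}\textup{(i)} applies to classical solutions with values in this set.
\item[(ii)] At every congested state, every pattern that uses both modes is unstable. Hence Theorem~\ref{thm:smooth}\textup{(ii)} applies.
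\item[(iii)] Suppose that $Q'$ attains its minimum over $[0,1]$ at exactly one point $\rho^0$, and that $0<\rho^0<1$. Then for every $T>0$ and every constant $\beta$ with $0<\beta_1<1$, the conclusion of Proposition~\ref{prop:gap} holds with $K=\overline\Omega$ and a suitable $y^0\in\Omega$ of total density $\rho^0$. In particular, a tracking problem with smooth data has a positive relaxation gap.
\end{itemize}
\end{theorem}

The assumption in (iii) holds, for example, for $\psi=(1-\rho)^k$ with an integer $k\ge2$, where $\rho^0=2/(k+1)$.

\begin{proof}
(i) The Jacobian of the flux is $A=\diag(V_i\rho_i)\,S$, where
\[
 S=\psi(\rho)\diag(1/\rho_i)+\psi'(\rho)\mathbf1\mathbf1^\top,\qquad\mathbf1=(1,\dots,1)^\top.
\]
The matrix $S$ does not depend on $V$, and $SA$ is symmetric. As a rank-one perturbation of a positive definite matrix, $S$ has at least $n-1$ positive eigenvalues. Its determinant is $\psi^{n-1}Q'(\rho)/\prod_i\rho_i$. So $S>0$ at free states.

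(ii) At a congested state, $S$ has exactly one negative eigenvalue. By Sylvester's law of inertia, so does $A$. Denote this simple eigenvalue of $A$ by $-c(V)$. The eigenvalue equation shows that $c=c(V)$ is the unique positive root of
\begin{equation}\label{eq:secular}
 |\psi'(\rho)|\sum_i\frac{\rho_i}{\psi(\rho)+c/V_i}=1.
\end{equation}
The left-hand side is $\Theta(V/c)$, where $\Theta(v)=|\psi'|\sum_i\rho_iv_i/(\psi v_i+1)$ is strictly concave and increasing in each variable. Put $\bar c=\beta_1c(V^1)+\beta_2c(V^2)$ with $0<\beta_1<1$. Then $V^\beta/\bar c$ is a proper convex combination of the distinct points $V^j/c(V^j)$, so $\Theta(V^\beta/\bar c)>1$. Hence $c(V^\beta)>\bar c$, and Lemma~\ref{lem:alg}(ii) applies.

(iii) Put $c_0=-Q'(\rho^0)$, which is positive because $Q(0)=Q(1)=0$ and $Q\not\equiv0$. Put $\psi_0=\psi(\rho^0)$ and $\mu_0=\psi_0+c_0=\rho^0|\psi'(\rho^0)|$. We let one class dominate:
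\[
 y^0=(\rho_1^0,\dots,\rho_n^0)=\rho^0\theta,\qquad\theta=(1-(n-1)\eps,\eps,\dots,\eps).
\]
We will show that the relaxed wave gains a speed of order $\eps$, while large amplitudes gain only $o(\eps)$.

\emph{Step 1: The gain of the relaxed wave.} The function $c(V)$ is homogeneous of degree one, so we first assume $V_1=1$. For $\rho\in[0,1]$ and $\sigma\in[c_0/2,2c_0]$ define
\[
 \mu_i=\psi(\rho)+\frac\sigma{V_i},\qquad\bar\mu(\rho,\sigma)=\Big(\sum_i\frac{\theta_i}{\mu_i}\Big)^{-1}.
\]
For small $\eps$ we have
\begin{equation}\label{eq:mubar}
 \bar\mu=\psi(\rho)+\sigma+\eps\,b(\rho,\sigma,\eps),\qquad b(\rho,\sigma,0)=\mu_1\sum_{i\ge2}\Big(1-\frac{\mu_1}{\mu_i}\Big),
\end{equation}
with a smooth function $b$. At $y^0$, equation \eqref{eq:secular} reads $\bar\mu(\rho^0,c)=\mu_0$, that is,
\begin{equation}\label{eq:ceq}
 c+\eps\,b(\rho^0,c,\eps)=c_0.
\end{equation}
Solving for $c$ and using homogeneity, we find for general $V$ that
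\[
 c(V)=c_0V_1+\eps V_1\sum_{i\ge2}k(V_i/V_1)+O(\eps^2),\qquad k(v)=\frac{\mu_0^2v}{\psi_0v+c_0}-\mu_0.
\]
The function $k$ is strictly concave, and at least one ratio $V_i/V_1$ differs between the two modes. So there is $\gamma>0$ such that, for all small $\eps$,
\begin{equation}\label{eq:gain}
 c(V^\beta)\ge\beta_1c(V^1)+\beta_2c(V^2)+\gamma\eps.
\end{equation}

\emph{Step 2: Reformulation of \eqref{eq:bound}.} Put
\begin{gather*}
 H_i=\rho_i\log\frac{\rho_i}{\rho_i^0}-\rho_i+\rho_i^0,\qquad H(\rho)=\rho\log\frac\rho{\rho^0}-\rho+\rho^0,\\
 P(\rho)=\int_{\rho^0}^\rho\big(\psi(s)-\psi(\rho)\big)\,ds.
\end{gather*}
Then $\eta(y|y^0)=\sum_iH_i/V_i$ and $q(y|y^0)=\psi(\rho)\sum_iH_i-P(\rho)$. So \eqref{eq:bound} becomes
\begin{equation}\label{eq:goal}
 \sum_i\mu_iH_i\ge P(\rho)\qquad(y\in K).
\end{equation}
Differentiation verifies that
\[
 H(\rho)=\int_{\rho^0}^\rho\log\frac s{\rho^0}\,ds,\qquad P(\rho)-\psi(\rho)H(\rho)=-\int_{\rho^0}^\rho Q'(s)\log\frac s{\rho^0}\,ds.
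\]
Since $-Q'<c_0$ away from $\rho^0$, it follows that
\begin{equation}\label{eq:P}
 P(\rho)=\big(\psi(\rho)+c_0-\Delta(\rho)\big)H(\rho),
\end{equation}
where $\Delta$ is continuous on $[0,1]$ and positive except at $\rho^0$.

\emph{Step 3: Large amplitudes.} We claim that for fixed $V$ and $\tau>0$, inequality \eqref{eq:goal} holds with $\sigma=c(V)+\tau\eps$ once $\eps$ is small. The inequality depends only on the ratios $\sigma/V_i$, so we may again assume $V_1=1$. By continuity we may assume $\rho>0$. For every $s\in\RR$, Young's inequality gives
\[
 H_i\ge s(\rho_i-\rho_i^0)-\rho_i^0(e^s-1-s).
\]
Use this with $s=a_i\ell$, where $a_i=\bar\mu/\mu_i$ and $\ell=\log(\rho/\rho^0)$. Summation yields
\[
 \sum_i\mu_iH_i\ge\bar\mu\Big(\ell(\rho-\rho^0)-\rho^0\sum_i\theta_ig(a_i)\Big),\qquad g(a)=\int_0^\ell(e^{as}-1)\,ds.
\]
The $a_i$ lie in a fixed compact subset of $(0,\infty)$, and $a_1=1+O(\eps)$. Thus
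\[
 \sum_i\theta_ia_i=1,\qquad\sum_i\theta_i(a_i-1)^2\le C\eps.
\]
The derivative $g''(a)=\int_0^\ell s^2e^{as}\,ds$ is nonpositive for $\ell\le0$. For $0\le\ell\le-\log\rho^0$ it is at most $C\ell^3\le C'|\rho-\rho^0|H(\rho)$. Moreover, $\ell(\rho-\rho^0)-\rho^0g(1)=H(\rho)$. Taylor expansion of $g$ at $a=1$ therefore gives
\[
 \sum_i\mu_iH_i\ge\bar\mu\,\big(1-C\eps|\rho-\rho^0|\big)H(\rho).
\]
Inserting \eqref{eq:mubar}, \eqref{eq:ceq} and \eqref{eq:P}, we arrive at
\[
 \sum_i\mu_iH_i-P(\rho)\ge\big(\Delta(\rho)+\tau\eps-C\eps|\rho-\rho^0|-C\eps^2\big)H(\rho),
\]
with $C$ independent of $\eps$ and $y$. If $C|\rho-\rho^0|\le\tau/2$, the bracket is nonnegative for $\eps\le\tau/(2C)$. For all other $\rho\in[0,1]$, the function $\Delta$ has a positive lower bound independent of $\eps$, so the bracket is again nonnegative for small $\eps$. This proves the claim.

For small $\eps$, \eqref{eq:bound} thus holds with $\sigma_j=c(V^j)+\gamma\eps/2$. By \eqref{eq:gain}, the simple eigenvalue $\lambda=-c(V^\beta)$ satisfies \eqref{eq:faster}. So Proposition~\ref{prop:gap} applies.
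\end{proof}

In the situation of (iii), the relaxed model sends a wave upstream faster than any schedule of the signs with the same time shares can. An optimizer working on the relaxed model can exploit this speed, and refining the rounding grid does not recover it.

\section{Conclusions}\label{sec:conclusion}
For systems of conservation laws, flux switching does not inherit the relaxation theory of scalar laws or of switched sources. For smooth solutions of irreducible systems, a common symmetrizer is exactly what a uniform rounding estimate requires. Beyond shock formation, a gap can remain even with a common convex entropy.

Two questions are not settled here. We do not know whether the gap vanishes if the modes share an entropy and all their characteristic fields are genuinely nonlinear. For the linear law $\psi=1-\rho$, Theorem~\ref{thm:traffic}(ii) and Remark~\ref{rem:local} give instability and a gap under state constraints, but the unconstrained gap remains open.

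\end{document}
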